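\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,titlesec}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}[block]{\normalfont\centering}{\thesection.}{0.55em}{}
\titleformat{\subsection}[block]{\normalfont\itshape\centering}{\Alph{subsection}.}{0.55em}{}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\clip}{\operatorname{clip}_{[0,1]}}
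\newcommand{\pb}{\bar p}
\newcommand{\zb}{\bar z}
\newcommand{\pbtot}{\bar p_{\mathrm{tot}}}
\newcommand{\Qb}{\overline Q}

\begin{document}
{\noindent\footnotesize\itshape Working Paper\hfill January 2027\par}
\vspace{0.4in}
\begin{center}
{\Large The Cost of Ending a Payment Freeze:\\[2pt]
What Bank-Level Totals Reveal\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}\begin{minipage}{0.88\textwidth}\itshape
In the strategic repayment model of El Kaissi (2026a), bank-level data decide whether a complete freeze coexists with full payment. We ask what those data imply about the cash needed to make full payment the only equilibrium. Take an even number $n$ of identical banks with payment pass-through at most two, and let $\kappa$ be the cost for an isolated pair. As links vary at fixed totals, the cost ranges over exactly $[\kappa,n\kappa/2]$. The upper bound extends to heterogeneous banks on every balanced network, provided no bank waits for more than half of its claims before it starts to pay. Isolated pairs of twins attain it, while a relay of the same pairs costs no more than the dearest one. We also derive a floor for reciprocal networks with common pass-through and a floor for diversified balanced networks of identical banks, with conditions under which each is sharp. In a 100-bank illustration, redirecting one-sixtieth of interbank debt lowers the cost from \pounds150 million to \pounds3 million.

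\medskip
{\small (JEL C72, D85, E42, G01, G28)\par}
{\footnotesize Keywords: \upshape financial networks; payment freezes; cash injections; unique implementation; network design.\par}
\end{minipage}\end{center}

\section{Introduction}\label{sec:intro}
An authority can know that a payment freeze is possible without knowing what it would cost to end. In the model of \citet{EK26a}, missed receipts raise the reserves that banks wish to hold, so paying nothing can be self-fulfilling. Whether a complete freeze coexists with full payment can be read from bank-level totals, opening cash and reserve parameters. We ask how much the same inputs reveal about the \emph{rescue cost}, the infimum of the cash injections that leave full payment as the only equilibrium.

For identical banks the answer is an explicit interval. Let $d$ be the cash a bank lacks before it will pay anything in a freeze. Let $m$ be its pass-through, the slope of its repayment fraction in the fraction of claims it receives. Two banks that owe each other can be rescued for $\kappa=d+d/m$. With an even number $n$ of banks and $m\le2$, the rescue costs of the networks with the given totals fill exactly
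\[
[\kappa,\ n\kappa/2].
\]
Isolated pairs are the most expensive wiring. A relay, in which each pair directs part of its debt to the next, makes the whole system as cheap as one pair. The coexistence test is the same in all of these networks.

The main step is a ceiling for heterogeneous banks. On every balanced network in which no bank waits for more than half of its claims before paying, the rescue cost is at most
\[
\frac12\sum_i d_i\Bigl(1+\frac1{m_i}\Bigr).
\]
Balance means that each bank's interbank debts equal its claims and make up a common share of its obligations. Sizes, cash and reserve parameters may differ. The proof divides the banks into leaders and followers. The leaders receive enough cash to stay ahead while payments rise, and balance makes the cost of each follower exactly $d_i/m_i$, however far it lies from a leader. A maximum cut gives two groups either of which can lead.

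Restrictions on the links can rule out cheap rescues. With reciprocal exposures and common pass-through, aggregate cash must reach the midpoint of the coexistence band. In replica economies with $m\le2$, a suitable ring needs asymptotically no more. For identical banks on a balanced network, an evenly spread share of claims above $1-1/m$ forces a cost proportional to $nd$, whatever the remaining links.

The closest work fixes the network. \citet{EK26a} computes the cash threshold for a two-dealer core, which contains the formula for one pair. That paper also observes that cash can work better upstream, because a receipt lowers desired reserves. Our ceiling turns that observation into a guarantee across networks. \citet{EK26c} designs contingent credit lines on a given network and solves a class of cycles. \citet{EK26b} varies the links at fixed totals and finds sharp bounds on least-equilibrium repayment in a four-bank example. With all-or-nothing payments, \citet{JP24} show that the minimum bailout is hard to compute and is at most half of the total shortfall. The counterpart of their bound here is $\frac12\sum_i(d_i+\pb_i)$, where $\pb_i$ is the bank's entire obligation. Our ceiling replaces $\pb_i$ by the smaller amount $d_i/m_i$ and is attained whenever banks come in twins.

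The problem is one of unique implementation by subsidies \citep{Segal03,BW12,CDF22}. \citet{NW24} identify the networks most favourable to a principal, and \citet{CGRV15} bound the cost of partial incentives in threshold models. Both work with binary actions, whereas the plans below rely on partial payments that feed one another. We borrow two methods. The partition lemma uses the Perron-weighted cut argument from majority colourings \citep{GKP17,KS18}. The result for reciprocal networks adapts the potential argument of \citet{Morris00} and threshold saturation in coupled recursions \citep{KRU11,YJNP14}.

\section{The Model}\label{sec:model}
\subsection{Totals, wirings and repayment}
There are $n\ge2$ banks. Bank $i$ has total obligations $\pb_i>0$, claims on other banks $\zb_i>0$, opening cash $e_i$, a baseline reserve $h_i\ge0$ and a reserve sensitivity $\nu_i\ge0$. These bank-level inputs are fixed. A \emph{wiring} is a nonnegative matrix $L$, where $i$ owes $L_{ij}$ to $j$, such that
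\[
L_{ii}=0,\qquad \sum_jL_{ji}=\zb_i,\qquad \sum_jL_{ij}\le\pb_i .
\]
Any remaining obligation is owed to an outside creditor. We assume that a wiring exists.

Each bank pays a fraction $s_i\in[0,1]$ of all its debts. After a cash injection $q\ge0$, the best response derived by \citet{EK26a} is
\begin{equation}\label{eq:BR}
B_i^q(s)=\clip\bigl(F_i^q(s)\bigr),\qquad
F_i^q(s)=\frac{e_i+q_i-h_i-\nu_i\zb_i+(1+\nu_i)\sum_jL_{ji}s_j}{\pb_i},
\end{equation}
where $\clip(t)=\min\{1,\max\{0,t\}\}$. We take this rule as given. An equilibrium is a fixed point of $B^q$. The map is continuous and nondecreasing, so its iterates from zero rise to a least equilibrium $s^-(q)$.

\begin{definition}[Balanced and reciprocal wirings]
Totals are \emph{proportional} if $\pb_i=\lambda\zb_i$ for a common $\lambda\ge1$. A wiring is \emph{balanced} if totals are proportional and $\sum_jL_{ij}=\zb_i$ for all $i$. It is \emph{reciprocal} if it is balanced and $L=L^\top$.
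\end{definition}
An \emph{$R$-fold replica} consists of $R$ copies of a fixed list of banks with proportional totals.

\subsection{Deficits and the rescue cost}
We maintain the condition of \citet{EK26a} under which both $0$ and $\one$ are equilibria without intervention.

\begin{assumption}[Coexistence]\label{ass:band}
Every bank has a nonnegative deficit $d_i$ and a nonnegative buffer $b_i$, where
\[
d_i:=h_i+\nu_i\zb_i-e_i,\qquad b_i:=e_i+\zb_i-\pb_i-h_i .
\]
\end{assumption}
Opening cash thus lies in a \emph{coexistence band}, at distance $d_i$ from its top and $b_i$ from its bottom. Define the pass-through, the starting threshold and the claim shares by
\[
m_i=\frac{(1+\nu_i)\zb_i}{\pb_i},\qquad
x_i=\frac{d_i}{m_i\pb_i},\qquad
P_{ij}=\frac{L_{ji}}{\zb_i}.
\]
The matrix $P$ has unit row sums and zero diagonal. Since $d_i+b_i=(m_i-1)\pb_i$,
\begin{equation}\label{eq:F}
F_i^q(s)=\frac{q_i}{\pb_i}+m_i\bigl((Ps)_i-x_i\bigr),\qquad
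m_i\ge m_i(1-x_i)\ge1 .
\end{equation}
An unassisted bank starts to pay once it receives more than the fraction $x_i$ of its claims. On a balanced wiring, every vector $v$ satisfies
\begin{equation}\label{eq:balance}
\sum_i\pb_i(Pv)_i=\sum_i\pb_iv_i .
\end{equation}

An injection \emph{rescues} $L$ if $s^-(q)=\one$. The rescue cost is
\[
Q(L):=\inf\Bigl\{\sum_iq_i:\ q\ge0\text{ rescues }L\Bigr\}.
\]
Every budget strictly above $Q(L)$ suffices. Write $D=\sum_id_i$ and $\pbtot=\sum_i\pb_i$.

\begin{lemma}[Starting every bank is enough]\label{lem:start}
If every coordinate of $s^-(q)$ is positive, then $s^-(q)=\one$. Consequently $Q(L)\le D$ for every wiring.
\end{lemma}
Proofs are collected in Appendix~\ref{app:proofs}.

\section{A Ceiling from Bank-Level Totals}\label{sec:ceiling}
\subsection{Leaders and followers}
The authority can cover a deficit with cash, or it can arrange for receipts to cover it. Choose a set $C$ of \emph{followers} that will rely on receipts, and call the other banks \emph{leaders}. Write $\rho$ for spectral radius. If $\rho(P_{CC})<1$, there is a unique vector $G\ge0$ with
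\begin{equation}\label{eq:lag}
G_j=x_j+(PG)_j\quad(j\in C),\qquad G_i=0\quad(i\notin C).
\end{equation}
The \emph{lag} $G_j$ bounds how far follower $j$ can fall behind the slowest leader. It adds the follower's own threshold to the average lag of its debtors.

\begin{proposition}[The price of a follower]\label{prop:follow}
Let $L$ be balanced. Suppose $\rho(P_{CC})\le1/2$ and $x_j\le1/2$ for all $j\in C$. Give each leader $d_i+\pb_i(PG)_i$, and give every bank a further $\varepsilon>0$. This injection rescues $L$, and
\begin{equation}\label{eq:follow}
Q(L)\le\sum_{i\notin C}d_i+\sum_{j\in C}\frac{d_j}{m_j}.
\end{equation}
\end{proposition}

Each leader is compensated for its own deficit and for the lag of its debtors. The slowest leader then always wishes to pay more, so every leader pays in full. The spectral condition stops the followers from sustaining arrears among themselves. Individual lags can be large on long chains of followers. Their total cost nevertheless reduces, by \eqref{eq:balance}, to a sum in which the links do not appear.

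\subsection{The ceiling}
\begin{lemma}[Two groups with weak internal feedback]\label{lem:cut}
For every wiring, the banks can be divided into nonempty sets $C_1,C_2$ with $\rho(P_{C_1C_1})\le1/2$ and $\rho(P_{C_2C_2})\le1/2$.
\end{lemma}
Either group can lead. Across the two resulting plans, each bank is charged once at $d_i$ and once at $d_i/m_i$.

\begin{proposition}[Ceiling on the rescue cost]\label{prop:ceiling}
Suppose that one of the following holds.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The wiring is balanced and $x_i\le1/2$ for every bank.
\item The wiring is arbitrary, all banks have the same threshold $x_i$, and $m_i\le2$ for every bank.
\end{enumerate}
Then
\begin{equation}\label{eq:ceiling}
Q(L)\le\Qb:=\frac12\sum_id_i\Bigl(1+\frac1{m_i}\Bigr).
\end{equation}
\end{proposition}

By \eqref{eq:F}, $m_i\le2$ implies $x_i\le1/2$. Part (i) therefore covers every balanced network with $\nu_i\le1$, so that a missed pound raises desired reserves by at most a pound.

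\begin{remark}[Imbalance with unequal thresholds]\label{rem:star}
Balance in (i) and the common threshold in (ii) cannot both be dropped. Take three banks with $\pb_i=2$, $\zb_i=1$ and common $m\in(1,2]$. Bank~1 owes $1$ to each of the others, and each owes it $1/2$. If $d_1>0=d_2=d_3$, then $Q(L)=d_1>\Qb$.
\end{remark}

\section{The Dearest and Cheapest Networks}\label{sec:extremal}
\subsection{Isolated pairs and relays}
Any rescue must start one bank entirely with cash and then start a second.

\begin{proposition}[A two-bank floor]\label{prop:floor}
If $L$ is balanced, or if all $\pb_i$ are equal, then $Q(L)\ge\min_{i\ne j}\{d_i+d_j/m_j\}$.
\end{proposition}

Suppose totals are proportional and the banks form $K$ \emph{matched pairs} $(a_k,a_k')$, whose members share $\pb$ and $\nu$. Index pair quantities by $k$. Label the members so that their deficits satisfy $d_k\le d_k'$, write $x_k,x_k'$ for their thresholds, and put
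\[
\kappa_k=d_k+d_k'/m_k .
\]
The members are \emph{twins} if $d_k=d_k'$. In the \emph{isolated-pairs} wiring, they owe each other $\zb_k$.

A \emph{relay} redirects an amount $\ell_k$ of the debt of $a_k'$. For $K\ge2$, take $\ell_1=\ell_2\ge\dots\ge\ell_K\ge\ell_{K+1}=0$ and set
\begin{equation}\label{eq:relay}
\begin{aligned}
L_{a_ka_k'}&=\zb_k, & L_{a_k'a_{k+1}}&=\ell_{k+1}&&(k<K),\\
L_{a_k'a_k}&=\zb_k-\ell_k,\qquad & L_{a_k'a_1}&=\ell_k-\ell_{k+1}&&(k\ge2).
\end{aligned}
\end{equation}
This wiring is balanced. We require
\begin{equation}\label{eq:window}
\ell_k\le\zb_k(1-m_k^{-2})\quad(k\ge1),\qquad
\ell_k\ge\zb_k(x_k+x_k'/m_k)\quad(k\ge2).
\end{equation}
The first inequality leaves a pair enough internal feedback to reach full payment once started. The second lets its predecessor start it. Coexistence gives $x_k,x_k'\le1-1/m_k$, which makes the two compatible. For $K=1$ the relay is the isolated pair, with $\ell_1=0$.

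\begin{proposition}[Paying for every pair or for one]\label{prop:pairs}
Suppose totals are proportional and the banks form matched pairs.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Isolated pairs cost exactly $\sum_k\kappa_k$. For twins this equals $\Qb$, so isolated pairs of twins are a most expensive balanced wiring whenever all $x_i\le1/2$.
\item A relay satisfying \eqref{eq:window} costs at most $\kappa_1$. Such a relay exists whenever the pairs are ordered so that $\zb_k(1-m_k^{-2})$ is nonincreasing.
\end{enumerate}
\end{proposition}

\subsection{The exact range}
\begin{corollary}[What the totals identify]\label{cor:range}
Let $n$ be even and let the banks share $\pb$, $\zb$ and $\nu$. Order their deficits as $d_{(1)}\le\dots\le d_{(n)}$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The minimum of $Q$ over all wirings is $d_{(1)}+d_{(2)}/m$.
\item If all $x_i\le1/2$, the maximum of $Q$ over balanced wirings lies between $\Qb-\frac12(1-1/m)(d_{(n)}-d_{(1)})$ and $\Qb$.
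\item If all deficits equal $d$ and $m\le2$, then
\[
\{Q(L):L\text{ a wiring}\}=[\kappa,\ n\kappa/2],\qquad \kappa=d(1+1/m).
\]
\end{enumerate}
\end{corollary}
Part (iii) includes unbalanced wirings. Every value in the interval is already reached by a balanced one.

\subsection{Rescue without bilateral data}
The budget $\Qb$ can be computed from totals, but allocating it uses the links. An authority that never observes them may have to cover every deficit directly.

\begin{proposition}[A single plan for all wirings]\label{prop:blind}
Consider an $R$-fold replica with $R$ even and $R\ge1+\max_im_i$. The infimum of $\sum_iq_i$ over injections that rescue every wiring is $D$. It is still $D$ if only reciprocal wirings must be rescued.
\end{proposition}
If the true wiring in such a replica is balanced and all $x_i\le1/2$, bilateral data therefore save at least $D-\Qb=\frac12\sum_id_i(1-1/m_i)$. Isolated pairs of twins give exactly this saving.

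\section{Reciprocity and Diversification}\label{sec:floors}
\subsection{The midpoint of the coexistence band}
A relay uses one-way exposures. When each debt is matched by an equal debt in the other direction, a bank that moves early helps its counterparties only to the extent that it depends on them. Define
\[
Q^{\mathrm{mid}}:=\max\Bigl\{0,\ \frac12\sum_i(d_i-b_i)\Bigr\}.
\]
This is the injection that lifts aggregate cash to the sum of the midpoints of the coexistence bands.

\begin{proposition}[Reciprocal networks]\label{prop:reciprocal}
Suppose the banks have a common pass-through $m$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Every reciprocal wiring has $Q(L)\ge Q^{\mathrm{mid}}$.
\item If $m\le2$, every $R$-fold replica with $R\ge3$ has a reciprocal wiring with
\[
Q(L)\le Q^{\mathrm{mid}}+\frac{2m\,\pbtot}{\sqrt R}.
\]
\end{enumerate}
\end{proposition}
Under the conditions of (ii), the midpoint separates two regimes. If aggregate cash lies below it, every reciprocal wiring has a cost proportional to $R$. Otherwise some reciprocal wiring costs $O(\sqrt R)$. That wiring places the copies around a ring, and payment spreads outwards from one funded arc.

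\subsection{An evenly spread share of claims}
\begin{proposition}[Diversified networks]\label{prop:diverse}
Let the banks be identical, with $d>0$, and let $1-1/m<\gamma\le1$. If $L$ is balanced and $L_{ij}\ge\gamma\zb/(n-1)$ for all $i\ne j$, then
\begin{equation}\label{eq:diverse}
Q(L)\ge d+(n-1)\,d\Bigl(1-\frac{m-1}{m\gamma}\Bigr).
\end{equation}
If $\gamma>1-1/m+x$, some such wiring attains the bound for every sufficiently large even $n$. If $m\le2$, the complete network, which has $\gamma=1$, costs exactly $d+(n-1)d/m$ for every $n$.
\end{proposition}
The evenly spread part of a payment reaches each creditor in an amount too small to start it until aggregate payment is large. When $m(1-\gamma)<1$, the remaining links cannot generate that aggregate payment from a small injection. With pass-through near one, a modest diversified share makes every such wiring almost as costly as the worst.

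\section{Analytical Illustrations}\label{sec:illustrations}
We use the bank parameters from the rewiring example of \citet{EK26a}. In millions of pounds, $\pb=100$, $\zb=90$, $e=19$ and $h\simeq7.63561$, with $\nu\simeq0.143168$. Then $m\simeq1.028851$, $d\simeq1.52070$ and $b\simeq1.36439$. Condition \eqref{eq:window} allows any common redirected amount between $2.63$ and $4.97$. We take $\ell=3$.

\begin{table}[htbp]\centering\small
\caption{Rescue costs at fixed bank-level totals}\label{tab:costs}
\begin{tabular}{@{}lrr@{}}\toprule
Wiring & $n=4$ & $n=100$\\\midrule
Unknown to the authority & $6.08$ & $152.07$\\
Isolated pairs (maximum) & $6.00$ & $149.94$\\
Complete network & $5.95$ & $147.85$\\
Balanced, a quarter of claims evenly spread & $\ge5.57$ & $\ge135.18$\\
Reciprocal & $\ge2.99$ & $\ge7.81$\\
Relay (minimum) & $3.00$ & $3.00$\\\bottomrule
\end{tabular}
\par\vspace{3pt}{\footnotesize\emph{Notes.} Millions of pounds. Lower bounds are rounded down. The reciprocal entry for $n=4$ uses Proposition~\ref{prop:floor}.}
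\end{table}

The relay differs from isolated pairs in 3 of every 180 pounds of interbank debt. With 100 banks, that change divides the cost by fifty (Table~\ref{tab:costs}). Bilateral data save between 1.4\% and 98\% of the budget, depending on the wiring they reveal. The guaranteed saving is small here because $m$ is close to one.

The number of equilibria does not rank rescue costs. In the four-bank example of \citet{EK26a}, the complete network has three equilibria and a concentrated network has nine. The first costs \pounds5.95 million to rescue. The second costs less than \pounds4.89 million (Appendix~\ref{app:numerics}).

\section{Conclusion}
For an even number of identical banks with pass-through at most two, totals determine the cost of ending a freeze up to a factor of exactly $n/2$. The upper end of the range is a budget that remains sufficient for heterogeneous banks on balanced networks with starting thresholds of at most one half. The lower end uses one-way links that let each restored pair start the next. Reciprocity and diversification can each remove that possibility.

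All results assume that every bank lies in its coexistence band. We have not determined whether the ceiling holds on balanced networks when some thresholds exceed one half.

\begingroup\small
\begin{thebibliography}{99}
\bibitem[Bernstein and Winter(2012)]{BW12}
Bernstein, S. and E. Winter (2012). Contracting with heterogeneous externalities. \emph{American Economic Journal: Microeconomics} 4(2), 50--76.
\bibitem[Como et~al.(2022)]{CDF22}
Como, G., S. Durand and F. Fagnani (2022). Optimal targeting in super-modular games. \emph{IEEE Transactions on Automatic Control} 67. arXiv:2009.09946.
\bibitem[Cordasco et~al.(2015)]{CGRV15}
Cordasco, G., L. Gargano, A. A. Rescigno and U. Vaccaro (2015). Optimizing spread of influence in social networks via partial incentives. \emph{Proceedings of SIROCCO 2015}.
\bibitem[El Kaissi(2026a)]{EK26a}
El Kaissi, H. (2026a). Strategic repayment and latent fragility in financial networks: Why banks delay payments they can make. arXiv:2611.21262.
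\bibitem[El Kaissi(2026b)]{EK26b}
El Kaissi, H. (2026b). Strategic repayment on graphons: Which payment freezes survive network sampling. arXiv:2611.38328.
\bibitem[El Kaissi(2026c)]{EK26c}
El Kaissi, H. (2026c). Liquidity commitments and strategic settlement in financial networks. arXiv:2612.19120.
\bibitem[Gir\~ao et~al.(2017)]{GKP17}
Gir\~ao, A., T. Kittipassorn and K. Popielarz (2017). Generalised majority colourings of digraphs. arXiv:1701.03780.
\bibitem[Jackson and Pernoud(2024)]{JP24}
Jackson, M. O. and A. Pernoud (2024). Credit freezes, equilibrium multiplicity, and optimal bailouts in financial networks. \emph{Review of Financial Studies} 37. arXiv:2012.12861.
\bibitem[Knox and \v S\'amal(2018)]{KS18}
Knox, F. and R. \v S\'amal (2018). Linear bound for majority colourings of digraphs. \emph{Electronic Journal of Combinatorics} 25. arXiv:1701.05715.
\bibitem[Kudekar et~al.(2011)]{KRU11}
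Kudekar, S., T. Richardson and R. Urbanke (2011). Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Transactions on Information Theory} 57, 803--834.
\bibitem[Morris(2000)]{Morris00}
Morris, S. (2000). Contagion. \emph{Review of Economic Studies} 67, 57--78.
\bibitem[Nora and Winter(2024)]{NW24}
Nora, V. and E. Winter (2024). Exploiting social influence in networks. \emph{Theoretical Economics} 19, 1--27.
\bibitem[Segal(2003)]{Segal03}
Segal, I. (2003). Coordination and discrimination in contracting with externalities: Divide and conquer? \emph{Journal of Economic Theory} 113, 147--181.
\bibitem[Yedla et~al.(2014)]{YJNP14}
Yedla, A., Y.-Y. Jian, P. S. Nguyen and H. D. Pfister (2014). A simple proof of Maxwell saturation for coupled scalar recursions. \emph{IEEE Transactions on Information Theory} 60, 6943--6965.
\end{thebibliography}
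\endgroup

\appendix
\titleformat{\section}[block]{\normalfont\centering}{Appendix \thesection:}{0.55em}{}
\numberwithin{equation}{section}
\section{Proofs}\label{app:proofs}
\subsection{Comparison tools}
We use three elementary facts.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item At an equilibrium, $s_i<1$ implies $s_i\ge F_i^q(s)$.
\item Suppose $y\ge0$ and each $i$ has $y_i\ge1$ or $F_i^q(y)\le y_i$. Then $s^-(q)\le y$, because every iterate from zero stays below $y$.
\item Suppose $N$ is a nonnegative matrix, $u\ge0$ is nonzero and $(Nu)_i>cu_i$ wherever $u_i>0$. Then $\rho(N)>c$, by the Collatz--Wielandt inequality.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Let $s=s^-(q)$ be positive and suppose $u=\one-s\ne0$. Put $\theta=1/\max_iu_i>1$ and $y=\one-\theta u\ge0$. By \eqref{eq:F}, $\beta_i:=F_i^q(\one)-1\ge0$. If $u_i>0$, bank $i$ is interior, so $m_i(Pu)_i=u_i+\beta_i$ and
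\[
F_i^q(y)=1+\beta_i-\theta(u_i+\beta_i)\le y_i .
\]
If $u_i=0$, then $y_i=1$. Fact (F2) gives $s\le y$, although $y$ has a zero coordinate. This is a contradiction. Finally, $q_i=d_i+\varepsilon$ makes every best response positive, so $Q(L)\le D$.
\end{proof}

\begin{lemma}[Supporting a target profile]\label{lem:target}
Let $y\in[0,1]^n$ vanish outside a set $A$ on which $(m_iP_{ij})_{i,j\in A}$ has spectral radius at most one. Put $q_i=\pb_i\bigl(y_i+m_ix_i-m_i(Py)_i\bigr)$. If $q\ge0$, then $Q(L)\le\sum_iq_i$.
\end{lemma}
\begin{proof}
We have $F^q(y)=y$. Let $s=s^-(q+\varepsilon\one)$ and $r=(y-s)^+$. If $r_i>0$, then $i\in A$ and $s_i<1$, so (F1) gives $s_i>y_i-m_i(Pr)_i$. Thus $m_i(Pr)_i>r_i$ on the support of $r$, and (F3) forces $r=0$. Hence $s\ge y$ and $F_i^{q+\varepsilon\one}(s)>0$ for every $i$. Apply Lemma~\ref{lem:start} and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{The ceiling}
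\begin{proof}[Proof of Proposition~\ref{prop:follow}]
There is at least one leader because $\rho(P)=1$. Let $s$ be an equilibrium under the stated injection and put $\tau=\min_{i\notin C}s_i$.

\emph{Followers lag by at most $G$.} Since $m_j\ge1$ and $(Ps)_j-x_j\le1$, each follower has $s_j\ge(Ps)_j-x_j$. Put $v=s+G-\tau\one$, which is nonnegative outside $C$. For $j\in C$, \eqref{eq:lag} gives $v_j\ge(Pv)_j\ge(P_{CC}v_C)_j$. The inverse of $I-P_{CC}$ is nonnegative, so $v\ge0$.

\emph{Leaders pay in full.} Suppose $\tau<1$ and take a leader with $s_i=\tau$. Fact (F1) gives
\[
\tau\ge\frac{\varepsilon}{\pb_i}+(PG)_i+m_i(Ps)_i>\bigl(P(s+G)\bigr)_i\ge\tau .
\]
Hence $\tau=1$.

\emph{Followers pay in full.} The vector $u=\one-s$ vanishes outside $C$. Take $j$ with $u_j>0$ and write $w=(Pu)_j$. If $w>1/2$, then $u_j<2w$. If $w\le1/2$, then (F1), $x_j\le1/2$ and \eqref{eq:F} give, in turn,
\[
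1-u_j>m_j(1-x_j-w)\ge m_j(1-x_j)(1-2w)\ge1-2w .
\]
Again $u_j<2w$. If $u\ne0$, (F3) gives $\rho(P_{CC})>1/2$. Therefore $s=\one$.

\emph{Cost.} By \eqref{eq:balance} and \eqref{eq:lag},
\[
\sum_{i\notin C}\pb_i(PG)_i=\sum_{j\in C}\pb_j\bigl(G_j-(PG)_j\bigr)
=\sum_{j\in C}\pb_jx_j=\sum_{j\in C}\frac{d_j}{m_j}.
\]
Letting $\varepsilon\downarrow0$ proves \eqref{eq:follow}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
First suppose $P$ is irreducible, with stationary vector $\pi>0$. The symmetric weights $W_{ij}=\pi_iP_{ij}+\pi_jP_{ji}$ have zero diagonal and row sums $2\pi_i$. Choose a partition that maximises the weight between its two sides. Both sides are nonempty. Moving one bank cannot raise that weight, so $\sum_{j\in C}W_{ij}\le\pi_i$ for either side $C$ and every $i\in C$. For a nonnegative Perron eigenvector $u$ of $P_{CC}$,
\[
\rho(P_{CC})\sum_{i\in C}\pi_iu_i^2
=\sum_{i,j\in C}\pi_iP_{ij}u_iu_j
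\le\frac12\sum_{i\in C}u_i^2\sum_{j\in C}W_{ij}
\le\frac12\sum_{i\in C}\pi_iu_i^2 .
\]
For general $P$, apply this to $(1-\eta)P+\eta(\one\one^\top-I)/(n-1)$. One partition recurs along a sequence $\eta\downarrow0$, and spectral radius is continuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
Take the partition of Lemma~\ref{lem:cut}. Under (i), apply \eqref{eq:follow} with $C=C_1$ and with $C=C_2$. The two bounds sum to $2\Qb$.

Under (ii), let $x$ be the common threshold. Apply Lemma~\ref{lem:target} with $A=C_1$ or $A=C_2$, and $y=x$ on $A$. The spectral condition holds because $m_i\le2$. The injection is
\[
q_i=\pb_ix\Bigl(\one_{\{i\in A\}}+m_i\sum_{j\notin A}P_{ij}\Bigr)\ge0 .
\]
The two injections at bank $i$ sum to $\pb_ix(1+m_i)=d_i(1+1/m_i)$. In both cases the cheaper plan gives \eqref{eq:ceiling}.
\end{proof}

\begin{proof}[Verification of Remark~\ref{rem:star}]
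For $y=(0,q_2/2,q_3/2)$ we have $F_2^q(y)=y_2$, $F_3^q(y)=y_3$ and
\[
2F_1^q(y)=q_1+\frac m2(q_2+q_3)-d_1\le\sum_iq_i-d_1 .
\]
By (F2), bank~1 pays zero in the least equilibrium whenever $\sum_iq_i\le d_1$. Lemma~\ref{lem:start} gives the matching upper bound.
\end{proof}

\subsection{Extremal networks}
\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Either hypothesis gives $\pb_jP_{ji}\le\pb_i$. Let $q$ rescue $L$ and put $t=q-d$. Some $t_i$ is positive, since otherwise zero is an equilibrium. If a second coordinate $t_j$ is positive, the injection exceeds $d_i+d_j\ge d_i+d_j/m_j$. Otherwise let $y_i=t_i/\pb_i$ and let $y$ vanish elsewhere. Then $F_i^q(y)=y_i$, so by (F2) some $j\ne i$ has
\[
0<\pb_jF_j^q(y)\le q_j-d_j+m_jt_i .
\]
Thus $q_i+q_j\ge d_i+t_i+q_j/m_j>d_i+d_j/m_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
We begin with (ii). Under the stated ordering, take $\ell_k=\zb_k(1-m_k^{-2})$ for $2\le k\le K$ and $\ell_1=\ell_2$. Condition \eqref{eq:window} holds because $x_k+x_k'/m_k\le(1-1/m_k)(1+1/m_k)$.

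Now take any relay satisfying \eqref{eq:window}. Give $\kappa_1$ to $a_1$ and a further $\varepsilon$ to every bank, and let $s$ be an equilibrium. We show by induction that $s_{a_k'}=1$. The share of the claims of $a_k$ owed by $a_k'$ is at least $m_k^{-2}$. Hence
\begin{equation}\label{eq:ignite}
F^q_{a_k}(s)>x_k'+s_{a_k'}/m_k .
\end{equation}
For $k=1$ this uses $\kappa_1/\pb_1=m_1x_1+x_1'$. For $k\ge2$ it uses $s_{a_{k-1}'}=1$ and $m_k\ell_k/\zb_k\ge m_kx_k+x_k'$.

Suppose $s_{a_k'}<1$. Its only debtor is $a_k$, so $s_{a_k}<1$ by \eqref{eq:F}. Applying (F1) to both banks and using \eqref{eq:ignite} gives
\[
s_{a_k'}\ge m_k(s_{a_k}-x_k')>s_{a_k'},
\]
a contradiction. Every $a_k'$ therefore pays in full. Every $a_k$ then receives all its claims and also pays in full.

For (i), the case $K=1$ shows that an isolated pair costs at most $\kappa_k$. Proposition~\ref{prop:floor} and $d_k\le d_k'$ give the reverse inequality. Costs add across disconnected pairs. For twins the sum is $\Qb$, and Proposition~\ref{prop:ceiling}(i) gives maximality.
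\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
First, $Q$ is continuous. If $q$ rescues $L$, adding $(1+\nu_i)\sum_j|L_{ji}-L'_{ji}|$ to each $q_i$ makes the response under $L'$ at least as large at every profile, and so rescues $L'$. The wirings and the balanced wirings form compact convex sets. The image of each under $Q$ is thus a closed interval.

Common totals are proportional, since the existence of a wiring implies $\zb\le\pb$. Pair the banks in order of their deficits. Any pair can head a relay, so Propositions~\ref{prop:floor} and \ref{prop:pairs}(ii) give (i). The same pairs in isolation cost
\[
\Qb-\frac12\Bigl(1-\frac1m\Bigr)\sum_k\bigl(d_{(2k)}-d_{(2k-1)}\bigr).
\]
The sum is at most $d_{(n)}-d_{(1)}$, and Proposition~\ref{prop:ceiling}(i) completes (ii). In (iii), the relay costs $\kappa$ and isolated pairs cost $n\kappa/2$. Part (i) and Proposition~\ref{prop:ceiling}(ii) exclude all values outside this range.
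\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
The injection $d+\varepsilon\one$ rescues every wiring by Lemma~\ref{lem:start}. Conversely, let $q$ rescue every reciprocal wiring and put $t=q-d$. Consider the $R$ copies of one bank, with pass-through $m$ and obligations $\pb$. Suppose copy $i$ has $t_i=-\eta<0$. Since $R$ is even, any other copy $j$ is the partner of $i$ in some isolated-pairs wiring. Apply (F2) with $y_i=0$, $y_j=t_j^+/\pb$ and all other coordinates equal to one. The rescue fails unless $mt_j>\eta$. The sum of $t$ over the copies therefore exceeds $\eta\bigl((R-1)/m-1\bigr)\ge0$. That sum is also nonnegative when no copy has $t_i<0$. Summing over the list gives $\sum_iq_i\ge D$.
\end{proof}

\subsection{Reciprocal networks}
\begin{proof}[Proof of Proposition~\ref{prop:reciprocal}(i)]
Reciprocity makes $\pb_iP_{ij}$ symmetric. Define
\[
V(s)=\sum_i(q_i-d_i)s_i+\frac12\sum_i\pb_is_i\bigl(m(Ps)_i-s_i\bigr).
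\]
If $s$ and $s+r$ are successive iterates from zero, then $r\ge0$ and
\[
V(s+r)-V(s)=\sum_i\pb_ir_i\Bigl(F_i^q(s)-s_i-\frac{r_i}2\Bigr)+\frac m2\sum_i\pb_ir_i(Pr)_i .
\]
This is nonnegative because $r_i>0$ implies $F_i^q(s)\ge s_i+r_i$. If $q$ rescues $L$, the iterates converge to $\one$, so $V(\one)\ge V(0)=0$. That is,
\[
\sum_iq_i\ge D-\frac{m-1}2\,\pbtot=\frac12\sum_i(d_i-b_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reciprocal}(ii)]
\emph{Wiring and injection.} Put $k=\lceil\sqrt R/2\rceil$, so that $2k+1\le R$. Index the copies by $c\in\mathbb Z/R\mathbb Z$ and the banks in the list by $i$. Let $w_i$ be the share of bank $i$ in the claims of one copy. Bank $(i,c)$ owes $\zb_iw_j/(2k)$ to bank $(j,c+r)$ for every $j$ and every $1\le|r|\le k$. This wiring is reciprocal. Define
\[
D^*=\Bigl(\frac{m-1}2-\frac m{4k}\Bigr)\pbtot .
\]
We prove that $Q(L)\le(D-D^*)^++km\pbtot/R$. This suffices, since $1/(4k)+k/R\le2/\sqrt R$.

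If $D^*\le0$, the claim follows from Lemma~\ref{lem:start}. Otherwise take any $\theta\in[0,1]$ with $\theta D<D^*$. Give every bank $(1-\theta)d_i$, which lowers its threshold to $\theta x_i$. Give each bank in copies $1-k,\dots,0$ a further $m\pb_i$, so that it pays in full. It remains to show that every such injection rescues $L$.

\emph{Comparison with a half-line.} Define the average response and the local average by
\[
\varphi(t)=\sum_iw_i\clip\bigl(m(t-\theta x_i)\bigr),\qquad
(\mathcal K\sigma)_c=\frac1{2k}\sum_{1\le|r|\le k}\sigma_{c+r}.
\]
Since $\theta x_i+1/m\le1$,
\begin{equation}\label{eq:area}
\int_0^1(\varphi(t)-t)\,dt=\frac12-\frac1{2m}-\frac{\theta D}{m\pbtot}>\frac1{4k}.
\end{equation}
Let $S_c$ be the $w$-weighted repayment of copy $c$ in the least equilibrium, extended periodically to $\mathbb Z$. Then $S_c\ge\varphi((\mathcal KS)_c)$ for all $c$. Consider the system
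\[
\sigma_c=1\quad(c\le0),\qquad \sigma_c=\varphi((\mathcal K\sigma)_c)\quad(c\ge1).
\]
Iterate it from $\one_{\{c\le0\}}$. By induction the iterates increase, each is nonincreasing in $c$, and each is at most $S$ on $c\ge1-k$. Their limit $\sigma$ solves the system. Its limit $z$ as $c\to\infty$ satisfies $\varphi(z)=z$, and $S_c\ge z$ for all $c$.

Suppose the rescue fails. By Lemma~\ref{lem:start} some bank pays zero, so $z\le\theta x_i\le1-1/m\le1/m$ for some $i$. On $[0,1/m]$ the function $\varphi$ is convex, with $\varphi(0)=0$. Hence $\varphi(t)\le t$ on $[0,z]$, and \eqref{eq:area} implies
\begin{equation}\label{eq:areaz}
\int_z^1\varphi(t)\,dt-\frac1{4k}>\frac{1-z^2}2 .
\end{equation}

\emph{The contradiction.} Since $z<1$, we can write $\sigma_c=z+(1-z)\PP(X\ge c)$ for an integer-valued random variable $X$. Let $Y=X'+U$, where $X'$ has the law of $X$, $U$ is uniform on $\{\pm1,\dots,\pm k\}$, and $X,X',U$ are independent. Then $\zeta:=\mathcal K\sigma$ satisfies $\zeta_c=z+(1-z)\PP(Y\ge c)$. It falls from $1$ to $z$ in steps of at most $1/(2k)$. The law of $X-Y$ is symmetric, so
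\[
\sum_c\sigma_c\,\frac{\zeta_{c-1}-\zeta_{c+1}}2
=z(1-z)+(1-z)^2\,\frac{\PP(X>Y)+\PP(X\ge Y)}2=\frac{1-z^2}2 .
\]
Because $\sigma_c\ge\varphi(\zeta_c)$ for every $c$, the left side is at least
\[
\sum_c\frac{\varphi(\zeta_c)+\varphi(\zeta_{c+1})}2\,(\zeta_c-\zeta_{c+1})
\ge\sum_c\varphi(\zeta_c)(\zeta_c-\zeta_{c+1})-\frac1{4k}
\ge\int_z^1\varphi(t)\,dt-\frac1{4k}.
\]
Both inequalities use the fact that $\varphi$ is nondecreasing with values in $[0,1]$. This contradicts \eqref{eq:areaz}.
\end{proof}

\subsection{Diversified networks}
\begin{proof}[Proof of Proposition~\ref{prop:diverse}]
Put $\alpha=m\gamma/(n-1)$ and $\mu=m(1-\gamma)<1$. Then $mP=N+\alpha(\one\one^\top-I)$, where $N\ge0$ has row and column sums $\mu$. For any injection $q$, define
\[
y=\bigl((1+\alpha)I-N\bigr)^{-1}\frac q{\pb}\ge0,\qquad
Y=\sum_iy_i=\frac{\sum_iq_i}{\pb\,(1+\alpha-\mu)} .
\]
Substitution gives $F_i^q(y)=y_i+\alpha Y-mx$. Let $Y^*=mx/\alpha=(n-1)x/\gamma$. We have $Y^*<n$ because $x\le1-1/m<\gamma$. If $Y\le Y^*$, then (F2) gives $s^-(q)\le y$ and the rescue fails. Thus
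\[
Q(L)\ge\pb\,(1+\alpha-\mu)Y^*=nd-(m-1)\pb\,Y^*,
\]
which is \eqref{eq:diverse}.

For attainment, apply Lemma~\ref{lem:target} with $y_i=Y^*/|A|$ on a set $A$. Suppose that $|A|\ge Y^*$, that the row sums of $mP_{AA}$ are at most one, and that $N_{ij}=0$ for $i\notin A$ and $j\in A$. The injection is then nonnegative on $A$ and zero elsewhere. By \eqref{eq:balance}, it totals $nd-(m-1)\pb\,Y^*$.

For even $n$, let $N$ be $\mu$ times a perfect matching and let $A$ consist of $\lceil Y^*/2\rceil$ matched pairs. The row sums of $mP_{AA}$ are at most $\mu+mx+\alpha$. This is below one for large $n$ when $\gamma>1-1/m+x$. In the complete network $N=0$, and we take any $\lceil Y^*\rceil$ banks. The row sums are then at most $mx\le m-1$, which is at most one when $m\le2$.
\end{proof}

\section{Numerical Notes}\label{app:numerics}
In the concentrated network of \citet{EK26a}, the pairs are $(1,2)$ and $(3,4)$. Each bank is owed $89.5$ by its partner and $0.5$ by a member of the other pair. The within-pair slope is $a=0.895(1+\nu)\simeq1.023135$, and $a-d/100>1$. Give bank~1 slightly more than $d(1+1/a)$. If $s_2<1$, then $s_1<1$ and (F1) gives $s_2\ge as_1-d/100>a^2s_2$, which is impossible. Both members of the first pair therefore pay in full. Their payments lower each remaining deficit to $d'=d-0.5(1+\nu)$. Giving bank~3 slightly more than $d'(1+1/a)$ repeats the argument. Hence $Q(L)\le(d+d')(1+1/a)\simeq4.884$.

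\end{document}
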